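\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\res}{\hat\varepsilon}
\newcommand{\rb}{\bar\rho}
\newcommand{\M}{\mathcal M}

\title{Finite-Sample Valid and Optimal Randomization Tests\\ for Diminishing Returns in Spillover Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests can assess whether spillover effects exist and whether they are monotone. Huang, Li and Toulis left open how to test whether they have diminishing returns, that is, whether each unit's outcome is concave in its exposure. We first show that Fisher's approach cannot do this: a test that is exact under the sharp null and valid under concavity has power equal to its level against every alternative. We then construct a test that imputes no potential outcomes and compares assignments three at a time. It is valid in finite samples for every design and every network, with unbounded outcomes and arbitrary effect heterogeneity, and it extends to any linear restriction on a unit's potential outcomes. It detects average curvature at the optimal rate. Finally, we determine the local power envelope of all finite-sample valid tests under Gaussian regression alternatives. If the average dependence between exposures vanishes, the envelope equals the parametric one. For Bernoulli experiments, this holds whenever the maximum degree is of smaller order than the number of units.
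\end{abstract}

\noindent{\bf Keywords}: causal inference, concavity, interference, power envelope, randomization test

\section{Introduction}

When treatment spills over through a network, the best allocation of a fixed budget depends on the shape of the response. If a second treated neighbor adds less than the first, treatment should be spread out. If it adds more, treatment should be concentrated. The question is one of curvature.

Randomization tests are attractive in network experiments because their validity comes from the design. Conditional tests address the existence of spillovers \citep{athey,basse,puelz}. \citet{huang} extended them to monotonicity, using the bounded null argument of \citet{caughey}, and \citet{liu} gave an unconditional monotonicity test based on the pairwise comparisons of \citet{zhong}. In the Medell\'in policing experiment of \citet{collazos}, \citet{huang} found informal signs of diminishing returns. They closed by asking for a formal test of this property, and for a theory of power.

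All of these methods use an observed outcome to impute or to bound a missing one. Concavity allows neither. A line of any slope passes through a unit's single observation, so the hypothesis does not bound any of that unit's other potential outcomes.

In this paper we construct a test of diminishing returns and determine the best possible power for this problem. There are four results.
\begin{enumerate}
\item No Fisher randomization test, whatever its statistic or conditioning event, is both valid under concavity and better than a coin toss (Theorem~\ref{thm:no}).
\item A test built from triples of assignments is valid under every design and network, with no assumption on the size or heterogeneity of effects. The same construction tests any linear restriction on individual potential outcomes (Theorem~\ref{thm:valid}).
\item This test detects average curvature at the minimax rate, and at the parametric rate when heterogeneity is idiosyncratic (Theorem~\ref{thm:rate}).
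\item Finite-sample validity has no first-order cost. There is a test, valid for every concave schedule of potential outcomes, that has the local power of the optimal parametric test in a Gaussian regression model with unknown coefficients and variance (Theorem~\ref{thm:sharp}). The dependence between exposures may vanish arbitrarily slowly.
\end{enumerate}

Our validity proof builds on the tournament counting argument of \citet{barber}, which \citet{guan} and \citet{zhong} brought to permutation and randomization tests. That argument compares pairs, and pairs carry no information about concavity. The goal of the last result is in the spirit of \citet{romano}, who combined finite-sample validity with asymptotic efficiency for a bounded mean. Here outcomes are unbounded and the statistic need not satisfy a central limit theorem under the null, so we use a different argument, based on a rigidity property of concave schedules.

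Section~\ref{sec:setup} defines the hypothesis and states the impossibility result. Section~\ref{sec:overview} outlines the method, and Section~\ref{sec:method} gives the procedure and its guarantees. Section~\ref{sec:power} studies power, and Section~\ref{sec:end} concludes. Longer proofs are in Appendix~\ref{app}.

\section{Problem Setup}\label{sec:setup}

We use the framework of \citet{huang}. There are $N$ units, and the assignment $Z^\obs\in\{0,1\}^N$ is drawn from a known design $P$. Potential outcomes $Y_i(z)\in\R$ are fixed, and we observe $Y^\obs=Y(Z^\obs)$. Interference acts through an exposure mapping \citep{aronow}.

\begin{assumption}[Treatment exposure]\label{a:exp}
There are known maps $w_i:\{0,1\}^N\to\{0,1,\dots,K\}$ and unknown real functions $y_i$ such that $Y_i(z)=y_i(z_i,w_i(z))$ for all $i$ and $z$.
\end{assumption}

We maintain Assumption~\ref{a:exp} throughout. The leading case is the number of treated neighbors in a network. We call $y=(y_1,\dots,y_N)$ a \emph{schedule}. A \emph{test} is a measurable function $\phi(z,Y)\in[0,1]$ that gives the probability of rejection, averaged over any auxiliary randomness. Its power function is $\beta_\phi(y)=\sum_zP(z)\phi(z,Y(z))$. We fix a level $\alpha\in(0,1)$.

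\subsection{Null hypothesis of diminishing returns}

Our hypothesis is
\begin{equation}\label{eq:null}
H_0:\quad y_i(0,w+1)-y_i(0,w)\ \le\ y_i(0,w)-y_i(0,w-1)\quad\text{for all $i$ and $0<w<K$.}
\end{equation}
A test is \emph{valid} if $\beta_\phi(y)\le\alpha$ for every $y\in H_0$. Intercepts and slopes may differ across units in any way, and treated outcomes are unrestricted. Replacing $Y$ by $-Y$ gives the null of convexity, whose rejection is evidence that some units do have diminishing returns.

\begin{example}[Crime spillovers]
Let $Y_i$ be crime on an untreated street and $w_i$ the number of nearby streets with extra patrols. Then $H_0$ says that each additional patrolled street displaces no more crime onto street $i$ than the previous one did.
\end{example}

\begin{example}[Social networks]
Let $Y_i$ be a person's use of a product and $w_i$ the number of friends who received a promotion. Social reinforcement predicts that a second or third friend matters more than the first, which contradicts $H_0$.
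\end{example}

\subsection{Why Fisher tests cannot be used}

A Fisher randomization test with ties broken at random has size exactly $\alpha$ under the sharp null, which says that every $y_i$ is constant. This holds for any statistic and any conditioning mechanism. The bounded null argument shows that some such tests remain valid under monotonicity. It has no analogue for concavity.

\begin{theorem}\label{thm:no}
For any design and any exposure mapping, let $\phi$ be valid for $H_0$ and satisfy $\beta_\phi(y)=\alpha$ whenever every $y_i$ is constant. Then $\beta_\phi(y)=\alpha$ for every schedule $y$.
\end{theorem}

A useful test must therefore be strictly conservative at some schedules with no effects at all.

\section{Overview of Main Method}\label{sec:overview}

The method has three steps.
\begin{enumerate}
\item[{\bf Step 1.}] Find a statistic whose values at $q$ assignments have a nonpositive sum under the null.
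\item[{\bf Step 2.}] Draw new assignments from the design, and evaluate the statistic at the observed assignment against each group of $q-1$ draws.
\item[{\bf Step 3.}] Find the largest set of draws on which these evaluations have a nonpositive sum. Its relative size is the $p$-value.
\end{enumerate}

\paragraph{Step 1: Balanced statistics.} The following property replaces imputability.

\begin{definition}[Balance]
Let $q\ge2$. A statistic $T(z,Y;z^1,\dots,z^{q-1})$, symmetric in its last $q-1$ arguments, is \emph{balanced} for a hypothesis $H$ if
\[
\sum_{a=1}^q T\big(z^a,Y(z^a);(z^b)_{b\ne a}\big)\le0\qquad\text{for all $y\in H$ and all $z^1,\dots,z^q$.}
\]
\end{definition}

At most one term of this sum is observed, and none of the others needs to be bounded. Pairs do not suffice for $H_0$. The outcomes of any schedule at two assignments are reproduced by a schedule with affine control responses. Hence, for $q=2$, a statistic that is balanced for $H_0$ is balanced for all schedules. For triples, define
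\[
t(x;x',x'')=(x-x')(x-x'')(x'-x'')^2 .
\]

\begin{lemma}\label{lem:triple}
If $f$ is concave, then for all $x,x',x''$ in its domain,
\[
t(x;x',x'')f(x)+t(x';x,x'')f(x')+t(x'';x,x')f(x'')\le0,
\]
with equality if $f$ is affine.
\end{lemma}
\begin{proof}
If two points coincide, all three coefficients vanish. Otherwise the sum equals $\{(x-x')(x-x'')(x'-x'')\}^2$ times the second divided difference of $f$ at the three points.
\end{proof}

It follows that
\begin{equation}\label{eq:T}
T(z,Y;z',z'')=\sum_{i=1}^N\omega_i\,\one\{z_i=z_i'=z_i''=0\}\;t\big(w_i(z);w_i(z'),w_i(z'')\big)\,Y_i
\end{equation}
is balanced for $H_0$. The weights $\omega_i\ge0$ may be any prespecified symmetric functions of $(z,z',z'')$.

\paragraph{Steps 2 and 3: The $p$-value.} Draw $Z^1,\dots,Z^R$ independently from $P$. For $I\subseteq\{1,\dots,R\}$ of size $q-1$, let $T_I=T(Z^\obs,Y^\obs;(Z^r)_{r\in I})$. With empty sums equal to zero, define
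\begin{equation}\label{eq:p}
k^*=\max\Big\{|S|:\ S\subseteq\{1,\dots,R\},\ \sum_{I\subseteq S,\,|I|=q-1}T_I\le0\Big\},\qquad \pval=\frac{1+k^*}{1+R}.
\end{equation}
Under the null, every collection of assignments has a member whose statistics against the others have a nonpositive sum. So only a few assignments can have a small $k^*$.

\section{Methodology under Arbitrary Designs}\label{sec:method}

Algorithm~\ref{alg} implements this idea for $H_0$. It replaces $k^*$ by an upper bound that is computed by sorting. With constant weights it takes $O(R^2N+R^2\log R)$ operations once exposures are known. It needs only the ability to sample from $P$.

\begin{algorithm}[ht]
\caption{Test for diminishing returns, $H_0$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Design $P$; data $(Z^\obs,Y^\obs)$; weights $\omega_i$; number of draws $R\ge2$.
\STATE Draw $Z^1,\dots,Z^R$ independently from $P$.
\STATE For $r\ne s$, compute $T_{rs}=T(Z^\obs,Y^\obs;Z^r,Z^s)$ from \eqref{eq:T}.
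\FOR{$k=1,\dots,R$}
\STATE For each $r$, add the $k-1$ smallest entries of $(T_{rs})_{s\ne r}$.
\STATE Let $L_k$ be the sum of the $k$ smallest of these $R$ totals.
\ENDFOR
\STATE Output $\pval=(1+\hat k)/(1+R)$, where $\hat k=\max\{k:L_k\le0\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:valid}
Let $P$ be any design, let $T$ be balanced for $H$, and let $R\ge q-1$. The $p$-value \eqref{eq:p} has the following properties.
\begin{enumerate}
\item[(a)] $\PP(\pval\le\alpha)\le\alpha$ for every $y\in H$.
\item[(b)] If $\alpha(R+1)\ge q-1$ and $\E T_I>0$, then
\[
\PP(\pval>\alpha)\le\Big(\frac q\alpha\Big)^{q-1}\frac{\operatorname{Var}(T_I)}{(\E T_I)^2}.
\]
Here the schedule may be fixed, or random and independent of the assignments.
\end{enumerate}
Both statements also hold for the output of Algorithm~\ref{alg}, with $H=H_0$ and $q=3$.
\end{theorem}

\begin{remark}[Other hypotheses]
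Suppose $H$ implies $\sum_{a=1}^q\lambda_ay_i(e_a)\le0$ for distinct treatment--exposure pairs $e_1,\dots,e_q$. Set $T=\lambda_aY_i$ if unit $i$ is at $e_a$ under the first assignment and visits each of the other pairs under the remaining assignments. Set $T=0$ otherwise. This statistic is balanced, and its mean is
\[
(q-1)!\,\prod_a\PP\{(Z_i,w_i(Z))=e_a\}\ \sum_a\lambda_ay_i(e_a).
\]
Nonnegative combinations over units and inequalities remain balanced. For example, $q=4$ gives a test of whether a unit's own treatment and that of its neighbors are substitutes, in the sense that $y_i(1,w)-y_i(0,w)$ is nonincreasing in $w$.
\end{remark}

\begin{remark}[Covariate adjustment and confidence bounds]
Subtracting a prespecified affine function of exposure from each outcome preserves $H_0$. In particular, pre-treatment outcomes may be subtracted. Applying the test to $Y_i-\gamma w_i^2/2$ tests whether all second differences of the control responses are at most $\gamma$. The infimum of the values $\gamma$ that are not rejected is a $1-\alpha$ lower confidence bound for the largest second difference.
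\end{remark}

\begin{remark}[Comparison with previous literature]
Concave individual responses appear as an identifying assumption in \citet{manski}. \citet{abrevaya} test the curvature of a regression function asymptotically, using in one dimension triples of different observations. Our triples consist of one observed and two counterfactual exposures of the same unit. \citet{kaido} test shape restrictions in large samples from a superpopulation. Studentized Fisher tests \citep{wu} are asymptotically valid for average contrasts, but Theorem~\ref{thm:no} applies to them in finite samples. A concentration inequality would give a valid test if a bound on the outcomes were known. To our knowledge, Theorem~\ref{thm:valid} gives the first finite-sample test of concavity that requires neither such a bound nor a special design. It takes the exposure mapping as given; see \citet{gao} for the limits of testing that mapping.
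\end{remark}

\section{Power and Optimality}\label{sec:power}

\subsection{Preliminary concepts: Curvature and dependence}

In this section we keep only the outcomes of $n$ units that the design never treats, labeled $1,\dots,n$. Most streets in the Medell\'in experiment are never treated. In any Bernoulli experiment, one obtains such units by conditioning on the treatments of a fixed set of nodes and keeping its controls.

Choose scales $s_i>0$, and write
\[
x_i(z)=\frac{w_i(z)-\E w_i(Z)}{s_i},\qquad X_i=x_i(Z),\qquad v_i=\E X_i^2,\qquad \|f\|_i^2=\E f(X_i)^2 .
\]
We regard the control response as a function $y_i(x)$ of the rescaled exposure. Let
\[
c_i(x)=x^2-(\E X_i^3/v_i)\,x-v_i
\]
be the part of $x^2$ that is orthogonal to affine functions. For independent copies $X_i',X_i''$ of $X_i$, expanding the product gives $\E\,t(x;X_i',X_i'')=2v_ic_i(x)$. We therefore run Algorithm~\ref{alg} with $\omega_i=1/(2v_is_i^4)$. At a schedule $g$, the mean of $T_{rs}/n$ is then the \emph{average curvature}
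\[
\theta=\frac1n\sum_{i=1}^n\E\{c_i(X_i)g_i(X_i)\}.
\]
By the proof of Lemma~\ref{lem:triple}, $\theta$ is a nonnegative combination of second divided differences.

\begin{assumption}[Marginal overlap]\label{a:ov}
For a constant $B$ and all $i$, $\E e^{|X_i|}\le B$ and $\|c_i\|_i^2\ge1/B$.
\end{assumption}

The second condition prevents an exposure from concentrating on two values. Neither condition restricts dependence. We measure dependence by
\[
\rb=\frac1{n^2}\sum_{i,j}\rho_{ij},\qquad \rho_{ij}=\sup_{f,f'}\operatorname{Corr}\{f(X_i),f'(X_j)\}.
\]
Note that $\rb\ge1/n$.

\begin{example}[Bernoulli design]\label{ex:bern}
Suppose the nodes eligible for treatment are treated independently with probability $p\in(0,1)$. Let $w_i$ count the treated nodes among the $d_i\ge2$ eligible neighbors of $i$, and take $s_i^2=d_ip(1-p)$. Then Assumption~\ref{a:ov} holds with $B$ depending only on $p$, and
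\[
\rb\le d_{\max}/n,
\]
where $d_{\max}$ is the maximum degree. See Appendix~\ref{app:dep}.
\end{example}

\subsection{Optimal detection rates}

Below, $C$ denotes constants that depend only on $B$.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{a:ov} holds. Let $y_i=g_i+\xi_i$, where $g$ is a fixed schedule with average curvature $\theta>0$ and $\E g_i(X_i)^4\le M^4$. Let the $\xi_i$ be independent random functions, independent of $Z$, with mean zero at each exposure and $\E\xi_i(X_i)^4\le\sigma^4$.
\begin{enumerate}
\item[(a)] If $\alpha(R+1)\ge2$, Algorithm~\ref{alg} satisfies
\[
\PP(\pval>\alpha)\le\frac{C}{\alpha^2\theta^2}\Big(M^2\rb+\frac{\sigma^2}n\Big).
\]
\item[(b)] For every design, if $g_i=\gamma c_i$ and each $\xi_i$ is a centered Gaussian intercept with fourth moment $\sigma^4>0$, then every valid test has power at most $\alpha+C\theta\sqrt n/\sigma$.
\item[(c)] For every divisor $d\ge2$ of $n$, there is a network as in Example~\ref{ex:bern}, with degree $d$ and $\rb=d/n$, that has the following property. For every valid test and every $\theta\in(0,1]$, some fixed schedule with average curvature $\theta$ and $M\le C$ gives power at most $\alpha+C\theta/\sqrt{\rb}$.
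\end{enumerate}
\end{theorem}

With $\xi=0$, parts (a) and (c) are purely design-based. They show that the minimax detection boundary over networks of degree at most $d$ is of order $\sqrt{d/n}$, and that Algorithm~\ref{alg} attains it. In the setting of (b) we may take $M\le C\theta$. The same algorithm then attains the faster boundary $\sigma/\sqrt n$ on every design with small $\rb$. It uses no knowledge of $M$, $\sigma$ or $\rb$.

\subsection{The power envelope}

Theorem~\ref{thm:no} shows that valid tests must be conservative somewhere. We now show that this need not cost even a constant factor in power.

Let $\M$ be a linear space, of fixed dimension, of schedules $m=(m_i)$ with every $m_i$ affine. It may contain an intercept, covariates, the exposure and its interactions with covariates. Put $\|m\|^2=n^{-1}\sum_i\|m_i\|_i^2$. We assume bounded leverage: $\max_i\|m_i\|_i^2\le B\|m\|^2$ for all $m\in\M$. Consider the alternatives
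\begin{equation}\label{eq:alt}
y_i(x)=m_i(x)+\sigma\{\varepsilon_i+\gamma\, n^{-1/2}g_i(x)\},\qquad \varepsilon_i\overset{iid}\sim N(0,1),
\end{equation}
where $m\in\M$, $\sigma>0$ and $\gamma>0$ are unknown. The direction $g$ is given and satisfies one of two conditions.
\begin{enumerate}
\item[(A)] Each $g_i$ is a convex quadratic with coefficients bounded by $B$.
\item[(B)] Each $g_i$ is any function with $|g_i|\le B$. Also $s_i=1$, and $w_i(Z)$ is supported on a set $\{0,\dots,K_i\}$ whose points each have probability at least $1/B$.
\end{enumerate}
Let $\Pi g_i$ be the projection of $g_i$ onto the concave functions in the norm $\|\cdot\|_i$. Write $\Phi$ for the standard normal distribution function and $z_u=\Phi^{-1}(u)$.

\begin{theorem}\label{thm:sharp}
Consider a sequence of experiments that satisfy Assumption~\ref{a:ov} and the conditions above with a common $B$. Suppose $\rb\to0$ and $n^{-1}\sum_i\|g_i-\Pi g_i\|_i^2\to\delta^2$ with $\delta>0$.
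\begin{enumerate}
\item[(a)] The power of any sequence of valid tests against \eqref{eq:alt} has limit superior at most $\Phi(\gamma\delta-z_{1-\alpha})$, even if the tests depend on $(m,\sigma,\gamma)$.
\item[(b)] There is a sequence of tests, each valid for $H_0$ at its own sample size and not depending on $(m,\sigma,\gamma)$, whose power converges to $\Phi(\gamma\delta-z_{1-\alpha})$ for every $\gamma>0$, uniformly in $(m,\sigma)$.
\end{enumerate}
\end{theorem}

For $g_i=c_i$, the limit is the local power of the one-sided least squares $t$-test for the regressor $c_i(X_i)$, which is optimal when the Gaussian linear model is known to hold. In Example~\ref{ex:bern}, the dependence condition requires only $d_{\max}=o(n)$. Some condition of this kind is necessary. If all units share one exposure that is uniform on three levels, then the outcomes at any two levels are consistent with $H_0$, so no valid test has power above $3\alpha/2$.

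The test in (b) rejects when the efficient score is large, the randomization distribution of that score has a thin enough upper tail, and the residuals pass a goodness-of-fit screen. The screen is how the test escapes Theorem~\ref{thm:no}. The main step of the proof is Proposition~\ref{prop:rigid}. It shows that a concave schedule whose residuals resemble noise at a positive fraction of assignments can inflate the score there no more than a constant schedule can. The thresholds of the screen come from a limiting argument, so (b) is an existence result. For data analysis we propose Algorithm~\ref{alg}.

\section{Concluding Remarks}\label{sec:end}

Diminishing returns cannot be tested by Fisher's method or by balanced pairwise statistics. They can be tested under any design by comparing triples, and at optimal rates. More generally, finite-sample inference does not require a null hypothesis that imputes or bounds missing outcomes.

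Three questions remain. First, Algorithm~\ref{alg} is only shown to be optimal up to a constant factor, and a simple test that attains the envelope would be useful. Second, Theorem~\ref{thm:sharp} does not give the envelope when slopes vary randomly under the alternative, or when the units' own treatments are randomized. Third, our tests target weighted averages of curvature, so they can miss convex responses that are offset by concave ones.

\appendix
\section*{Supplementary Material}
\section{Proof of Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:no}}

\begin{lemma}\label{lem:F}
Let $F_0,\dots,F_J:\R\to\R$ be bounded, with $J\ge1$. Suppose $\sum_uF_u(a)=\alpha$ and $\sum_uF_u(a+bu)\le\alpha$ for all real $a,b$. Then every $F_u$ is constant.
\end{lemma}
\begin{proof}
Let $D(a,b)=\alpha-\sum_uF_u(a+bu)\ge0$. Then
\[
D(a,b)+D(a,-b)=-\sum_u\{F_u(a+bu)-2F_u(a)+F_u(a-bu)\}.
\]
Replace $a$ by $a+jb$, multiply by $\psi(j)=(1-|j|/L)_+$, and sum over integers $j$. Since $D\ge0$, summation by parts gives
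\[
D(a,b)\le-\sum_u\sum_jF_u(a+jb)\{\psi(j+u)-2\psi(j)+\psi(j-u)\}.
\]
The expression in braces is at most $2u/L$ in absolute value. It vanishes unless $j$ is within $u$ of $-L$, $0$ or $L$. Letting $L\to\infty$ shows that $D\equiv0$.

We finish with the classical differencing argument for Fr\'echet's equation. Fix $u_0$ and $s\in\R$. For $u\ne u_0$, the shift $(a,b)\mapsto(a-hu,b+h)$ with $h=s/(u_0-u)$ fixes $a+bu$ and adds $s$ to $a+bu_0$. Apply the $J$ corresponding difference operators to the identity $\sum_uF_u(a+bu)=\alpha$. Every term except $F_{u_0}$ disappears, so the $J$th difference of $F_{u_0}$ with step $s$ is zero. Thus $j\mapsto F_{u_0}(a+js)$ is a bounded polynomial on the integers, and $F_{u_0}(a+s)=F_{u_0}(a)$.
\end{proof}

Encode a unit's treatment and exposure by the integer $u_i(z)=w_i(z)+(K+1)z_i$, and view $y_i$ as a function of $u$. Call $y_i$ \emph{linear} if $y_i(u)=a+bu$. Schedules in which all units are linear belong to $H_0$. If the responses of all units other than $j$ are held fixed, then
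\[
\beta_\phi(y)=\sum_uF_u(y_j(u)),\qquad F_u(s)=\sum_{z:\,u_j(z)=u}P(z)\,\phi\big(z,(s,Y_{-j}(z))\big).
\]

Suppose $\beta_\phi=\alpha$ whenever the units before $j$ are linear and the rest are constant. For $j=1$ this is the hypothesis. Together with validity, it gives the conditions of Lemma~\ref{lem:F}, so $\beta_\phi$ remains $\alpha$ when unit $j$ is made linear. By induction, $\beta_\phi=\alpha$ whenever all units are linear.

Now suppose $\beta_\phi=\alpha$ whenever the units before $j$ are arbitrary and the rest are linear. We have just proved this for $j=1$. Lemma~\ref{lem:F} applies again and lets unit $j$ be arbitrary. A second induction completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:valid}}

(a) Put $Z^0=Z^\obs$. For $a\in\{0,\dots,R\}$, let $k_a$ be the value of $k^*$ when $(Z^a,Y(Z^a))$ is treated as the data and the other assignments as the draws. Let $A=\{a:1+k_a\le\alpha(R+1)\}$, and suppose $A$ is nonempty. Summing the balance inequality over all subsets of $A$ of size $q$ gives
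\[
\sum_{a\in A}\ \sum_{I\subseteq A\setminus\{a\},\,|I|=q-1}T\big(Z^a,Y(Z^a);(Z^r)_{r\in I}\big)\le0 .
\]
The inner sum is nonpositive for some $a\in A$. For this $a$ we have $k_a\ge|A|-1$, and so $|A|\le\alpha(R+1)$. The $k_a$ are exchangeable, which gives $\PP(0\in A)=\E|A|/(R+1)\le\alpha$.

In Algorithm~\ref{alg}, $L_{|S|}\le\sum_{r,s\in S,\,r\ne s}T_{rs}$ for every nonempty $S$. Hence $\hat k\ge k^*$, and its $p$-value is valid too.

(b) Let $\mu=\E T_I$. If $\pval>\alpha$, then $k=k^*$ satisfies $k+1>\alpha(R+1)$ and so $k\ge q-1$. Among the $\binom R{q-1}$ statistics $T_I$, some $\binom k{q-1}$ have a nonpositive average. By Jensen's inequality, the average of $(T_I-\mu)^2$ over all $I$ is then at least
\[
\frac{\binom k{q-1}}{\binom R{q-1}}\mu^2\ \ge\ \Big(\frac{k-q+2}R\Big)^{q-1}\mu^2\ \ge\ \Big(\frac{k+1}{qR}\Big)^{q-1}\mu^2\ \ge\ \Big(\frac\alpha q\Big)^{q-1}\mu^2 .
\]
Markov's inequality gives the claim. For Algorithm~\ref{alg}, $L_k$ is a sum over $k(k-1)$ distinct ordered pairs out of $R(R-1)$, so the same argument applies with $k=\hat k$. \qed

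\subsection{Consequences of the assumptions}\label{app:dep}

Let $Z^0,Z^1,\dots$ be independent draws from $P$, and put $X_i^a=x_i(Z^a)$. The maximal correlation of two vectors made of independent pairs of coordinates is the largest maximal correlation of a pair \citep{wits}. Hence, for any functions $f_i$,
\begin{equation}\label{eq:lln}
\operatorname{Var}\Big\{\frac1n\sum_if_i(X_i^0,\dots,X_i^J)\Big\}\le\rb\,\max_i\E f_i^2 .
\end{equation}
Under Assumption~\ref{a:ov}, each moment of $X_i$ is bounded. Also $v_i$ is bounded away from zero, because $1/B\le\E X_i^4\le(v_i\,\E X_i^6)^{1/2}$.

\begin{lemma}\label{lem:tau}
There is $\tau\in(0,1)$, depending only on $B$, such that for every $i$:
\begin{enumerate}
\item[(a)] $\PP(|X_i|\le1/\tau,\ |X_i-x|\ge\tau,\ |X_i-x'|\ge\tau)\ge\tau$ for all real $x,x'$;
\item[(b)] $\E|c_i(X_i)u(X_i)|\ge\tau\|u\|_i$ for all affine $u$.
\end{enumerate}
\end{lemma}
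\begin{proof}
The centered laws that satisfy Assumption~\ref{a:ov} form a weakly compact set on which all moments are continuous. If (a) failed along a sequence $\tau\to0$, a limit law would have at most two support points. Its polynomial $c$ would vanish almost surely, which is a contradiction. If (b) failed, a limit law would satisfy $c(X)u(X)=0$ almost surely for a nonzero affine $u$. Then $c(X)$ would vanish off one point, and $\E c(X)=0$ would give the same contradiction.
\end{proof}

\paragraph{Verification of Example~\ref{ex:bern}.} Hoeffding's lemma gives $\E e^{|X_i|}\le2\exp[1/\{8p(1-p)\}]$. With $j,k$ ranging over the eligible neighbors of $i$, we have $c_i(X_i)=s_i^{-2}\sum_{j\ne k}(Z_j-p)(Z_k-p)$. Hence $\|c_i\|_i^2=2(1-1/d_i)\ge1$.

Suppose $i$ and $j$ share $o$ eligible neighbors. Expand functions of $X_i$ and $X_j$ in products of centered treatments. Components of different degrees are uncorrelated. Those of degree $k\ge1$ have absolute correlation $\binom ok/\{\binom{d_i}k\binom{d_j}k\}^{1/2}\le o/\sqrt{d_id_j}$. So $\rho_{ij}\le o/\sqrt{d_id_j}$, a known bound \citep{yu}. Summing over eligible nodes $l$ and their neighbors $i\sim l$,
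\[
\sum_{i,j}\rho_{ij}\le\sum_l\Big(\sum_{i\sim l}d_i^{-1/2}\Big)^2\le d_{\max}\sum_l\sum_{i\sim l}d_i^{-1}=nd_{\max}.
\]

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) Let $k_i=t(X_i^0;X_i^1,X_i^2)/(2v_i)$, so that $\E k_i^4\le C$ and
\[
\frac{T_{12}}n=\frac1n\sum_ik_ig_i(X_i^0)+\frac1n\sum_ik_i\xi_i(X_i^0).
\]
The first average has mean $\theta$ and, by \eqref{eq:lln}, variance at most $CM^2\rb$. Given the assignments, the terms of the second are independent and centered, so its second moment is at most $C\sigma^2/n$. Now apply Theorem~\ref{thm:valid}(b).

(b) At $\gamma=0$ the schedule belongs to $H_0$. Given $Z$, the outcome laws at $0$ and at $\gamma$ are Gaussian shifts of each other, at total variation distance at most $C\gamma\{\sum_ic_i(X_i)^2\}^{1/2}/\sigma$. Average over $Z$, and use $\theta=\gamma n^{-1}\sum_i\|c_i\|_i^2$ and $\|c_i\|_i^2\ge1/B$.

(c) Take $n/d$ disjoint copies of the complete bipartite graph $K_{d,d}$, with one side of each eligible for treatment. Then $\rb=d/n$. Give every outcome unit in copy $l$ the response $A_l+\gamma c_i(x)$, where $\gamma=\theta/\|c_i\|_i^2$. Let the $A_l$ be independent with density $f(a)=\cos^2(\pi a/2)$ on $[-1,1]$. Every realization has average curvature $\theta$ and $M\le C$.

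We have $\int\{\sqrt{f(a-s)}-\sqrt{f(a)}\}^2da\le\pi^2s^2/4$. This squared Hellinger distance is subadditive over the $n/d$ copies, and it bounds the squared total variation distance. After averaging over $Z$, the law of the data is therefore within $C\theta\sqrt{n/d}$ of its law at $\gamma=0$, where $H_0$ holds. So the average power over $(A_l)$ is at most $\alpha+C\theta/\sqrt{\rb}$, and some realization satisfies the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We proceed in four steps. The third relies on Proposition~\ref{prop:rigid}, which is proved in Appendix~\ref{app:rigid}.

\medskip\noindent\underline{1. The efficient score comes from triples.} Let $\ell_i=g_i-\Pi g_i$. Projection onto a closed convex cone gives $\E(\ell_if)(X_i)\le0$ for concave $f$, and $\E(\ell_ig_i)(X_i)=\|\ell_i\|_i^2$. In particular, $\ell_i$ is orthogonal to affine functions. We claim that there are uniformly bounded symmetric functions $\omega_i\ge0$ such that
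\begin{equation}\label{eq:h}
h_i(x;x',x'')=\omega_i(x,x',x'')\,t(x;x',x'')\quad\text{satisfies}\quad\E h_i(x;X_i',X_i'')=\ell_i(x).
\end{equation}
Under (A), $\ell_i=a_ic_i$, where $a_i\ge0$ is the leading coefficient of $g_i$. Take $\omega_i=a_i/(2v_i)$.

Under (B), drop $i$, index exposures by $w$, and let $p_w$ be their probabilities. Put $\lambda_k=\sum_wp_w\ell(w)(w-k)_+$. These numbers are nonnegative and bounded, and they vanish unless $0<k<K_i$. They satisfy $p_w\ell(w)=\lambda_{w-1}-2\lambda_w+\lambda_{w+1}$. On the triple $\{k-1,k,k+1\}$ the three values of $t$ are $2,-4,2$. So \eqref{eq:h} holds with $\omega=\lambda_k/(4p_{k-1}p_kp_{k+1})$ on such triples and $\omega=0$ elsewhere.

Define the score $S(z,V)=n^{-1/2}\sum_i\ell_i(x_i(z))V_i$ for $V\in\R^n$.

\medskip\noindent\underline{2. The upper bound.} Replacing $g_i$ by $\Pi g_i$ in \eqref{eq:alt} gives a mixture of schedules in $H_0$. Here $\Pi g_i$ is extended off the support of $X_i$ by linear interpolation and extrapolation. Given $Z$, the alternative is a shift of this Gaussian law, of squared standardized length $\gamma^2n^{-1}\sum_i\ell_i(X_i)^2$. By \eqref{eq:lln}, this tends to $\gamma^2\delta^2$ in probability. The log likelihood ratio therefore tends to $N(\mp\gamma^2\delta^2/2,\gamma^2\delta^2)$ under the two laws, and the Neyman--Pearson lemma proves (a).

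\medskip\noindent\underline{3. A valid test.} Given $(z,Y)$, let $\hat m\in\M$ be the least squares fit of smallest norm, and let $\hat\sigma^2$ be the mean squared residual. Let $\res$ be the residual vector divided by $\hat\sigma$, with $\res=0$ if $\hat\sigma=0$. This vector is unchanged if we add an element of $\M$ to the schedule or multiply the schedule by a positive number. A superscript $a$ denotes evaluation at $Z^a$. For example, $Y^a=Y(Z^a)$.

By \emph{pure noise} we mean the random schedule $y_i\equiv\varepsilon_i$. A \emph{screen} is a sequence of families of Borel sets $\Gamma_z\subseteq\R^n\setminus\{0\}$ such that $\PP(\res\in\Gamma_Z)\to1$ under pure noise. We say that $Z^a$ \emph{passes} if $\res^a\in\Gamma_{Z^a}$.

\begin{proposition}[Rigidity]\label{prop:rigid}
There is a screen with the following property. Along any subsequence of fixed schedules in $H_0$ for which the probability of passing is bounded away from zero, and for all $\zeta\in\R$ and $\eta>0$,
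\[
\PP\big\{Z^0\text{ and }Z^1\text{ pass},\ S(Z^1,\res^1)>\zeta+\eta,\ S(Z^1,\res^0)\le\zeta\big\}\to0 .
\]
\end{proposition}

Fix $0<\eta<\alpha/2$ and set $\zeta=\delta z_{1-\alpha+2\eta}$. Let $\phi^\eta$ reject when
\begin{equation}\label{eq:test}
\res\in\Gamma_Z,\qquad \PP_{Z'\sim P}\{S(Z',\res)>\zeta\}\le\alpha-\eta,\qquad S(Z,\res)>\zeta+\eta .
\end{equation}
Suppose that, for infinitely many $n$, some schedule in $H_0$ has a set $A$ of rejecting assignments with $P(A)>\alpha$. Given $Z^0\in A$, the second condition in \eqref{eq:test} shows that the event $\{Z^1\in A,\ S(Z^1,\res^0)\le\zeta\}$ has probability at least $\eta$. The probability in Proposition~\ref{prop:rigid} is then at least $\alpha\eta$, which is a contradiction. So $\phi^\eta$ is valid for all large $n$.

\medskip\noindent\underline{4. Its power.} For $u\in\M$ write $u(X^a)=(u_i(X_i^a))_i$. Bounded leverage gives
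\begin{equation}\label{eq:lev}
|u_i(x)|\le C\|u\|(1+|x|).
\end{equation}
By \eqref{eq:lln}, the empirical Gram matrix of an orthonormal basis of $\M$ tends to the identity. Hence, under pure noise,
\begin{equation}\label{eq:ols}
\res^a=\kappa\,\varepsilon+n^{-1/2}u(X^a),\qquad\kappa=1+o_p(1),\quad\|u\|=O_p(1).
\end{equation}
Also $\E\{\ell_i(X_i^b)u_i(X_i^a)\}=0$, whether or not $a=b$. Applying \eqref{eq:lln} to a basis gives, uniformly in $u\in\M$,
\begin{equation}\label{eq:Su}
|S(Z^b,n^{-1/2}u(X^a))|\le\|u\|\,O_p(\rb^{1/2}).
\end{equation}
Thus $S(Z^b,\res^0)=S(Z^b,\varepsilon)+o_p(1)$ under pure noise. Given the draws, the variables $S(Z^b,\varepsilon)$ for $b=0,1,2$ are centered Gaussian, and their covariance matrix tends to $\delta^2I$ by \eqref{eq:lln}. As in \citet{hoeffding}, the first two moments of the probability in \eqref{eq:test} therefore tend to $\alpha-2\eta$ and $(\alpha-2\eta)^2$. So the first two conditions in \eqref{eq:test} hold with probability tending to one.

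Now let $\eta_n\to0$ slowly enough that $\phi^{\eta_n}$ is valid for all large $n$ and
\[
\phi^{\eta_n}-\one\{S(Z,Y)>\delta z_{1-\alpha}\}=o_p(1)\quad\text{under pure noise.}
\]
For the finitely many remaining $n$, use the constant test $\alpha$. The power does not depend on $(m,\sigma)$, so take $m=0$ and $\sigma=1$. Since $n^{-1}\sum_ig_i(X_i)^2=O_p(1)$, the alternative is contiguous to pure noise, and the last display holds under it too. Under the alternative, $S(Z,Y)$ tends to $N(\gamma\delta^2,\delta^2)$ by \eqref{eq:lln}. This proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

The next lemma transfers properties of pure noise to the passing assignments of any fixed schedule.

\begin{lemma}[Screening]\label{lem:screen}
Take countably many sequences of statistics of the form $\Xi(\res^a,Z^0,\dots,Z^J)$, each of which is $o_p(1)$ under pure noise. There is a screen such that each $\one\{Z^a\text{ passes}\}\,\Xi$ is $o_p(1)$, uniformly over fixed schedules.
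\end{lemma}
\begin{proof}
For one statistic, choose positive $\eta_n\to0$ with $\PP(|\Xi|>\eta_n)\le\eta_n^2$ under pure noise. Let $\Gamma_z$ consist of the vectors $e\ne0$ with
\[
\PP\{|\Xi(e,Z^0,\dots,Z^J)|>\eta_n\mid Z^a=z\}\le\eta_n .
\]
By Markov's inequality this is a screen. Under a fixed schedule $\res^a$ is a function of $Z^a$, so $\PP(Z^a\text{ passes},\,|\Xi|>\eta_n)\le\eta_n$. For countably many statistics, intersect the first $j_n$ screens, where $j_n\to\infty$ slowly.
\end{proof}

The phrase ``by screening'' below adds statistics to the list in Lemma~\ref{lem:screen}. The list is countable and does not depend on the schedule. Fix schedules as in the proposition. All statements about them are made on the event that the finitely many draws involved pass. This event has probability bounded away from zero, so $o_p$ and $O_p$ statements remain true conditionally on it. The proof has four steps.

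\medskip\noindent\underline{1. The fitted trend and scale agree across passing assignments.} For $\{a,b,b'\}=\{1,2,3\}$ put $k_i^a=t(X_i^a;X_i^b,X_i^{b'})/(2v_i)$. For $\mathbf u=(u^1,u^2,u^3)\in\M^3$ with $\sum_au^a=0$, put $|\mathbf u|=\max_a\|u^a\|$ and $Q_i(\mathbf u)=\sum_ak_i^au_i^a(X_i^a)$. Let $\hat u^a=\hat m^a-(\hat m^1+\hat m^2+\hat m^3)/3$ and $\sigma^*=\max_a\hat\sigma^a$. By Lemma~\ref{lem:triple},
\begin{equation}\label{eq:D}
0\ \ge\ \sum_ak_i^aY_i^a\ =\ Q_i(\hat{\mathbf u})+\sum_a\hat\sigma^ak_i^a\res_i^a .
\end{equation}
For affine $f$ we have $\sum_ak_i^af(X_i^a)=0$. By symmetry, $\E\{k_i^bf(X_i^b)\mid Z^a\}=-c_i(X_i^a)f(X_i^a)/2$ for $b\ne a$. Hence, for nonrandom $\mathbf u$,
\[
\E\{Q_i(\mathbf u)\mid Z^a\}=\tfrac32\,c_i(X_i^a)\,u_i^a(X_i^a).
\]
So $Q_i(\mathbf u)$ is centered, and Lemma~\ref{lem:tau}(b) gives $\E Q_i(\mathbf u)_+\ge\frac34\tau\|u_i^a\|_i$ for each $a$. Bounded leverage gives $n^{-1}\sum_i\|u_i^a\|_i\ge\|u^a\|/\sqrt B$. Put $\tau'=3\tau/(8\sqrt B)$. By \eqref{eq:lln} and \eqref{eq:lev},
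\[
\frac1n\sum_iQ_i(\mathbf u)_+\ge2\tau'-o_p(1)\ \text{ if }|\mathbf u|=1,\qquad \sup_{|\mathbf u|\le1}\frac1n\sum_i|Q_i(\mathbf u)|\le C+o_p(1).
\]
Take a $(\tau'/C)$-net of the sphere $|\mathbf u|=1$, of bounded cardinality. If $\hat{\mathbf u}\ne0$, let $\mathbf u$ be a net point closest to $\hat{\mathbf u}/|\hat{\mathbf u}|$. Summing \eqref{eq:D} over the units with $Q_i(\mathbf u)>0$ gives
\[
\{\tau'-o_p(1)\}\,|\hat{\mathbf u}|\le\sigma^*\sum_a\Big|\frac1n\sum_i\one\{Q_i(\mathbf u)>0\}\,k_i^a\res_i^a\Big| .
\]
Under pure noise, \eqref{eq:ols} shows that the averages on the right are $O_p(n^{-1/2})$ for each net point. The same is true without the indicator. By screening, all these averages are $o_p(n^{-1/2}\rb^{-1/8})$. Therefore
\begin{equation}\label{eq:uhat}
|\hat{\mathbf u}|/\sigma^*=o_p(n^{-1/2}\rb^{-1/8})=o_p(1).
\end{equation}

The terms \eqref{eq:D} have one sign and their average is $\sigma^*o_p(1)$, so the average of their absolute values is also $\sigma^*o_p(1)$. With \eqref{eq:uhat}, this gives
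\begin{equation}\label{eq:L1}
\frac1n\sum_i\Big|\sum_a\hat\sigma^ak_i^a\res_i^a\Big|=\sigma^*o_p(1).
\end{equation}
Consider the case $\sigma^*=\hat\sigma^1$; the other two are symmetric. Let $I$ be the set of units with $k_i^1<0$. On $I$ we have $k_i^2,k_i^3>0$ and $|k_i^1|=k_i^2+k_i^3$. Thus $\mu_a=n^{-1}\E\sum_{i\in I}|k_i^a|$ satisfies $\mu_2=\mu_3=\mu_1/2$. Jensen's inequality and Lemma~\ref{lem:tau}(b) give $\mu_1\ge\tau/2$. By \eqref{eq:lln}, \eqref{eq:ols} and screening,
\[
\frac1n\sum_{i\in I}|k_i^a\res_i^a|=\sqrt{2/\pi}\,\mu_a+o_p(1).
\]
The triangle inequality in \eqref{eq:L1} now gives $\hat\sigma^1\le(\hat\sigma^2+\hat\sigma^3)/2+\hat\sigma^1o_p(1)$. So all ratios $\hat\sigma^a/\hat\sigma^b$ tend to one.

By Fubini's theorem, we can fix for each $n$ a passing value of $Z^1$ given which this conclusion and \eqref{eq:uhat} still hold. Subtract its fitted trend from $y$ and divide by its fitted scale. The new schedule is in $H_0$ and has the same standardized residuals. We may therefore assume that every passing draw satisfies
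\begin{equation}\label{eq:norm}
Y^a=\kappa^a\res^a+n^{-1/2}u^a(X^a),\qquad\kappa^a=1+o_p(1),\quad u^a\in\M,\quad\|u^a\|=O_p(\rb^{-1/8}).
\end{equation}

\medskip\noindent\underline{2. Passing outcomes behave like noise.} Let $f_i(x^1,x^2,x^3)$ be either of
\begin{equation}\label{eq:f}
h_i(x^1;x^2,x^3)-\E h_i(x^1;x^2,X_i)\qquad\text{or}\qquad\E h_i(x^1;x^3,X_i)-\ell_i(x^1).
\end{equation}
Both are centered in the last argument. Given $Z^1$ and $Z^2$, regard $U_i=f_i(X_i^1,X_i^2,x_i(\cdot))$ as an element of the Hilbert space $L^2(P)$. Then $\E\|U_i\|^8\le C$ and $|\langle U_i,U_j\rangle|\le\rho_{ij}\|U_i\|\|U_j\|$. For $V\in\R^n$, define a number, a vector and a self-adjoint operator by
\[
\Lambda_0(V)=\frac1{\sqrt n}\sum_iV_i,\qquad\Lambda_1(V)=\frac1{\sqrt n}\sum_iV_iU_i,\qquad\Lambda_2(V)=\frac1{\sqrt n}\sum_iV_i\,U_i\otimes U_i .
\]
A \emph{multiplier} is a vector $\chi\in\R^n$ with uniformly bounded entries that depends only on the draws. Products of vectors are taken coordinatewise. Write $[\chi,\chi']=n^{-1}\sum_i\chi_i\chi_i'\|U_i\|^2$ and $[\chi]=[\chi,\chi]^{1/2}$. For a finite set of multipliers, call $V$ \emph{noise-like} if, for all $\chi,\chi'$ in the set,
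\begin{equation}\label{eq:like}
\begin{gathered}
\langle\Lambda_1(\chi V),\Lambda_1(\chi'V)\rangle=[\chi,\chi']+o_p(1),\\
\Lambda_0(\chi V)=o_p(\rb^{-1/5}),\qquad\|\Lambda_2(\chi V)\|_{\rm op}=o_p(\rb^{1/5}).
\end{gathered}
\end{equation}

The vector $\varepsilon$ is noise-like. To see this, scale the multipliers so that their entries are at most one in absolute value, and condition on the draws. The inner product is a Gaussian quadratic form with mean $[\chi,\chi']$ and variance at most $2n^{-2}\sum_{i,j}\langle U_i,U_j\rangle^2=O_p(\rb)$. The variance of $\Lambda_0(\chi\varepsilon)$ is at most one. By the formula for Gaussian fourth moments, the conditional mean of $\operatorname{tr}\Lambda_2(\chi\varepsilon)^4$ is at most
\[
\frac1{n^2}\sum_{i,j}\Big\{2\|U_i\|^2\|U_j\|^2\langle U_i,U_j\rangle^2+\langle U_i,U_j\rangle^4\Big\}=O_p(\rb).
\]
So the operator norm is $O_p(\rb^{1/4})$.

Property \eqref{eq:like} is preserved when $V$ is replaced by $\kappa V+n^{-1/2}u(X^a)$, where $\kappa=1+o_p(1)$ and $\|u\|=O_p(\rb^{-1/8})$. Indeed, by \eqref{eq:lev} the added term contributes $O_p(\rb^{-1/8})$ to $\Lambda_0$. For $k=1,2$, its contribution to $\Lambda_k$ has squared norm (Hilbert--Schmidt if $k=2$) at most
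\[
\frac{C\|u\|^2}{n^2}\sum_{i,j}(1+|X_i^a|)(1+|X_j^a|)\,|\langle U_i,U_j\rangle|^k=O_p(\rb^{3/4}).
\]
By \eqref{eq:ols}, $\res^a$ is noise-like under pure noise. By screening, it is noise-like under our schedules, for the countably many sets of multipliers used in Step 3. By \eqref{eq:norm}, so is $Y^a$.

\medskip\noindent\underline{3. Two passing outcome vectors have the same image.} We show that
\begin{equation}\label{eq:key}
\|\Lambda_1(Y^1-Y^0)\|=o_p(1).
\end{equation}
Fix positive integers $b$, $J$ and $1/\iota$, and introduce further draws $Z^4,\dots,Z^{J+3}$. Say that unit $i$ is \emph{matched} to $j$ if $|X_i^0|,|X_i^1|\le b$ and $j$ is the first of these draws with
\[
|X_i^j|\le1/\tau,\qquad|X_i^j-X_i^0|\ge\tau,\qquad|X_i^j-X_i^1|\ge\tau .
\]
For such a unit define
\[
\lambda_i=\frac{X_i^j-X_i^1}{X_i^j-X_i^0},\qquad D_i=Y_i^1-\lambda_iY_i^0-(1-\lambda_i)Y_i^j .
\]
Since $X_i^1=\lambda_iX_i^0+(1-\lambda_i)X_i^j$, concavity gives $D_i\ge0$ if $0<\lambda_i<1$, and $D_i\le0$ otherwise.

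Partition the matched units into cells according to $j$, the sign of $\lambda_i$, and the integer $k$ with $(1+\iota)^k\le|\lambda_i|<(1+\iota)^{k+1}$. The $D_i$ have one sign in each cell. Since $|\lambda_i|$ is bounded away from zero and infinity, there are at most $C'/\iota$ possible cells, where $C'$ depends only on $(b,J,\tau)$. As multipliers we take the indicator $\chi_0$ of the unmatched units, and the vectors $\chi$ and $\lambda\chi$ for each cell indicator $\chi$.

Fix a cell. Because its $D_i$ have one sign, the Cauchy--Schwarz inequality gives, for every unit vector $e\in L^2(P)$,
\[
\langle e,\Lambda_1(\chi D)\rangle^2\le\Big|\frac1{\sqrt n}\sum_i\chi_iD_i\Big|\,\Big|\frac1{\sqrt n}\sum_i\chi_iD_i\langle e,U_i\rangle^2\Big|\le|\Lambda_0(\chi D)|\;\|\Lambda_2(\chi D)\|_{\rm op}.
\]
The right side is $o_p(1)$, by linearity and by \eqref{eq:like} for $Y^0$, $Y^1$ and $Y^j$. Hence
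\[
\Lambda_1(\chi Y^1)-\Lambda_1(\lambda\chi Y^0)=\Lambda_1\big((\chi-\lambda\chi)Y^j\big)+o_p(1).
\]
Take squared norms and apply \eqref{eq:like} to each of the three vectors. This determines the cross term:
\[
\langle\Lambda_1(\chi Y^1),\Lambda_1(\lambda\chi Y^0)\rangle=[\chi,\lambda\chi]+o_p(1).
\]
By \eqref{eq:like}, the same identity holds with $Y^0$ in place of $Y^1$. Let $\bar\lambda=\pm(1+\iota)^k$ be the endpoint of the cell, so that $|\lambda_i/\bar\lambda-1|\le\iota$. For $a=0$ and for $a=1$ we obtain
\[
\|\Lambda_1(\chi Y^a)-\Lambda_1(\lambda\chi Y^0)/\bar\lambda\|^2=[\chi-\lambda\chi/\bar\lambda]^2+o_p(1)\le\iota^2[\chi]^2+o_p(1).
\]
Thus $\|\Lambda_1(\chi(Y^1-Y^0))\|\le2\iota[\chi]+o_p(1)$.

By Cauchy--Schwarz and \eqref{eq:lln}, the sum of $[\chi]$ over the cells is at most $C\sqrt{C'/\iota}+o_p(1)$. By Lemma~\ref{lem:tau}(a), a unit is unmatched with probability at most $\nu=2Be^{-b}+(1-\tau)^J$. So $[\chi_0]^2\le C\sqrt\nu+o_p(1)$, again by \eqref{eq:lln}. The unmatched units contribute at most $2[\chi_0]+o_p(1)$ by \eqref{eq:like}. Altogether,
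\[
\|\Lambda_1(Y^1-Y^0)\|\le C\sqrt{C'\iota}+C\nu^{1/4}+o_p(1).
\]
The left side depends only on $(Z^0,Z^1,Z^2)$, so conditioning on the further draws passing does not change its law. Taking $b$ and $J$ large, and then $\iota$ small, proves \eqref{eq:key}.

\medskip\noindent\underline{4. Conclusion.} The function $\Lambda_1(Y^1-Y^0)$, evaluated at $Z^3$, has conditional second moment $\|\Lambda_1(Y^1-Y^0)\|^2$ given $(Z^0,Z^1,Z^2)$. Hence, for both choices in \eqref{eq:f},
\begin{equation}\label{eq:fresh}
n^{-1/2}\sum_if_i(X_i^1,X_i^2,X_i^3)(Y_i^1-Y_i^0)=o_p(1).
\end{equation}
By exchangeability, this also holds after any permutation of the labels $1,2,3$.

For $\{a,b,b'\}=\{1,2,3\}$ let $h_i^a=h_i(X_i^a;X_i^b,X_i^{b'})$. Then $h_i^a-\ell_i(X_i^a)$ is the first function in \eqref{eq:f} at $(X_i^a,X_i^b,X_i^{b'})$ plus the second at $(X_i^a,X_i^{b'},X_i^b)$. Lemma~\ref{lem:triple} gives $\sum_ah_i^a=0$ and $\sum_ah_i^aY_i^a\le0$. So, by \eqref{eq:fresh},
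\begin{equation}\label{eq:last}
\sum_{a=1}^3\{S(Z^a,Y^a)-S(Z^a,Y^0)\}=n^{-1/2}\sum_i\sum_{a=1}^3h_i^a(Y_i^a-Y_i^0)+o_p(1)\le o_p(1).
\end{equation}

Let $\mathcal E_a$ be the event in the proposition with $Z^a$ in place of $Z^1$. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, equations \eqref{eq:Su} and \eqref{eq:norm} show that the left side of \eqref{eq:last} is at least $3\eta-o_p(1)$. So this intersection has probability tending to zero. Given $Z^0$, the three events are independent and equally likely. Jensen's inequality gives $\PP(\mathcal E_1)^3\le\PP(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\to0$. \qed

\end{document}
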